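# Sharp Computational Thresholds for Motif Classification in Hierarchical Stochastic Blockmodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyzing a hierarchical network involves two tasks: finding its communities, and deciding which of them are copies of a common *motif*. Lyzinski, Tang, Athreya, Park and Priebe give a consistent procedure for both, and show that repeated eigenvalues are no obstacle to the first task. We prove that they are an obstacle to the second, and we determine its size. Consider two communities, each a regular blockmodel with $K$ blocks. Up to factors polynomial in the regularity parameter, $K^{1/2}$ vertices are necessary and sufficient to decide whether they share a motif. For polynomial-time tests, the threshold is $K$ when the second moment matrices have simple eigenvalues, and $K^2$ when double eigenvalues are allowed. The upper bounds are unconditional. The lower bound $K$ assumes the hardness of sparse noisy parity, and the lower bound $K^2$ assumes the hardness of learning with errors. On all our hard instances, spectral clustering places every vertex in its correct block.

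## 1 Introduction

Connectomes and social networks are often modeled as many loosely joined communities, built from a few recurring designs. Two communities have no vertex correspondence, so their latent positions can be compared only up to an orthogonal transformation. Lyzinski et al. [1] therefore define a motif as an orthogonal equivalence class of latent position distributions. Their algorithm embeds a hierarchical stochastic blockmodel (HSBM), clusters the embedding, and compares the resulting subgraphs with the kernel test of [2].

The main technical advance in [1] is an embedding bound that does not require distinct eigenvalues. It yields perfect community detection for each fixed model as the number of vertices grows. It is natural to hope that the whole procedure can be made efficient, uniformly over complex motifs, with about as many vertices as the statistical problem requires. We show that, under standard hardness assumptions, it cannot. The cost depends on eigenvalue multiplicity, as summarized in Table 1.

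| Task | Multiplicity | Vertices per subgraph | Lower bound assumes |
|---|---|---|---|
| perfect clustering, polynomial time | any | $\Lambda^{O(1)}$ suffice | |
| motif test, unlimited time | any | $K^{1/2}$ | nothing |
| motif test, polynomial time | 1 | $K$ | sparse noisy parity |
| motif test, polynomial time | at most 2 | $K^{2}$ | learning with errors |

*Table 1. Thresholds for $K$-block motifs, up to powers of the regularity parameter $\Lambda$ of Definition 2.*

The exponent 2 has a simple source. With double eigenvalues, the support of a motif can have a cyclic symmetry of order nearly $K$. One step of this symmetry may change the block weights by a relative amount near $1/K$, while many steps change them substantially. It takes about $K^2$ vertices to see one step. With more vertices, alignment becomes an exact problem about permutation groups. With fewer, it contains the problem of solving linear congruences with small errors.

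The closest statistical work is the following. The test in [2] assumes distinct eigenvalues. Agterberg, Tang and Priebe [3] allow repeated eigenvalues by aligning the embeddings, with an algorithm that is shown to converge when started near the optimum. Nguen, Madrid Padilla and Amini [4] match estimated block matrices efficiently when the spectrum is simple and no eigenvector is nearly orthogonal to the all-ones vector. Our algorithms need neither an initial alignment nor a condition on eigenvectors.

Without noise, isomorphism can be tested in polynomial time for simple spectrum [5] and for any bounded multiplicity [6]. Our algorithms build on the parity constraints and subgroup chains of that literature [5–7], and our lower bound shows that its tractability does not survive sampling noise. Approximate isomorphism is known to be hard for general graphs under Feige's hypothesis [8]. Closer to our work, Bürgisser et al. [9] reduce the closest vector problem to approximating the distance between torus orbits. These results concern explicitly given objects that are nearly equivalent. Here the two motifs are exactly equivalent under the null, and the question is how large a sample makes that equivalence efficiently visible.

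Several other ideas are borrowed. The exponent $1/2$ comes from collision arguments in distribution testing [10, 11]. Our gates are modeled on those of Cai, Fürer and Immerman [12]. Hiding a small error under larger noise is a standard cryptographic device, and making several weak samples from one strong sample is akin to the cloning in [13].

Section 2 gives the definitions and a uniform embedding bound. Section 3 proves the lower bounds, and Section 4 gives tests that match them. Section 5 lists open questions. The supporting results are proved in the Appendix.

## 2 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $W_2$ for the quadratic Wasserstein distance, and $\mathrm{TV}$ for total variation distance. If $X\sim F$, then $UF$ is the law of $UX$. Constants in $O(\cdot)$ are absolute. A *coset* of bijections $V\to V'$ is a set $g\Gamma$ with $\Gamma\le \mathrm{Sym}(V)$. Real numbers are handled to polynomially many bits; the rounding errors are negligible in all our estimates.

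**Definition 1.** A *$K$-block model* in $\mathbb R^d$ is a distribution $F=\sum_{u\in V}\pi_u\delta_{x_u}$ with $|V|=K\ge2$ and $B_{uv}:=\langle x_u,x_v\rangle\in[0,1]$. An $m$-vertex graph from $F$ has independent latent positions $X_1,\dots,X_m\sim F$. Given these, its edges are independent, with probabilities $\langle X_i,X_j\rangle$. Put
$$\operatorname{dist}(F,F')=\min_{U\in O(d)}W_2(UF,F').$$
Two models have the same motif in the sense of [1] exactly when this distance is zero.

**Definition 2.** Let $\Lambda\ge\max(2,\log K)$. The model is *$\Lambda$-regular* if

1. $\Lambda^{-1}\le K\pi_u\le\Lambda$ for all $u$;
2. $\|x_u-x_v\|\ge\Lambda^{-1}$ for $u\ne v$;
3. the eigenvalues of $\Delta=\sum_u\pi_ux_ux_u^\top$ are at least $\Lambda^{-1}$, and unequal eigenvalues differ by at least $\Lambda^{-1}$.

Since $\operatorname{tr}\Delta\le1$, regularity implies $d\le\Lambda$.

**Definition 3.** In the problem $\mathcal M_k(K,\Lambda)$, we are given $K,d,\Lambda$ and independent $m$-vertex graphs from two $\Lambda$-regular $K$-block models $F,F'$ in $\mathbb R^d$. The eigenvalues of each second moment matrix have multiplicity at most $k$. A test *solves* the problem if, with probability at least $2/3$, it accepts when $\operatorname{dist}(F,F')=0$ and rejects when $\operatorname{dist}(F,F')\ge1/\Lambda$.

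The adjacency spectral embedding is $\widehat X=U_AS_A^{1/2}$, formed from the top $d$ eigenpairs of $|A|$, where $A$ is the adjacency matrix. We need a version of the row-wise bound in [1] that is uniform over regular models.

**Lemma 4.** *There is an absolute constant $c$ with the following property. Suppose that $F$ is $\Lambda$-regular, $m\ge2$, and*
$$\eta:=\Lambda^c\sqrt{(\log m)/m}\le1 .$$
*With probability $1-O(1/m)$, there is an orthogonal $W$ such that $W\Delta W^\top$ is diagonal with nonincreasing entries, and*
$$\max_i\|\widehat X_i-WX_i\|\le\eta,\qquad \|\widehat X^\top\widehat X/m-W\Delta W^\top\|\le\eta .$$

In particular, once $m\ge\Lambda^{O(1)}$, grouping rows that lie within $1/(2\Lambda)$ of each other recovers the block partition perfectly.

We use two facts about matrices. First, suppose that the unequal eigenvalues of a symmetric matrix $\Delta$ are at least $\gamma$ apart. For each orthogonal $U$ there is an orthogonal $U'$ commuting with $\Delta$ such that
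$$\|U-U'\|_F\le 2\gamma^{-1}\|U\Delta U^\top-\Delta\|_F. \tag{1}$$
Indeed, the part of $U$ outside the diagonal blocks has Frobenius norm at most half the right side. Take $U'$ to be a block-diagonal polar factor of the remaining part, which is an orthogonal matrix nearest to it.

Second, by [14, Lemma 5.4], matrices $X,Y$ of the same size with $d$ columns satisfy
$$\min_{U\in O(d)}\|XU-Y\|_F^2\le 2\,\sigma_d(X)^{-2}\,\|XX^\top-YY^\top\|_F^2 . \tag{2}$$

Our computational lower bounds use the following assumptions. "Indistinguishable" means that no randomized polynomial-time algorithm has constant advantage for all large $N$.

**Assumption 1 (sparse noisy parity; see [15–17]).** For each $\alpha\ge2$ there is $\ell\ge3$ with the following property. Draw $z\in\{\pm1\}^N$ uniformly, and draw $\lfloor N^\alpha\rfloor$ independent uniform $\ell$-subsets $S_j\subseteq[N]$. Let $b_j$ be $\prod_{i\in S_j}z_i$, flipped independently with probability $1/4$. Then the pairs $(S_j,b_j)$ are indistinguishable from pairs with independent uniform signs $b_j$.

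**Assumption 2 (learning with errors [18]).** Fix any $\ell\ge3$, and let $q$ be the product of the first $\ell$ primes exceeding $N$. Draw $z,a_1,\dots,a_{N^2}$ independently and uniformly from $\mathbb Z_q^N$. Let
$$b_j=\langle a_j,z\rangle/q+e_j \pmod 1,$$
where the $e_j$ are independent centered Gaussians of standard deviation $N/q$. Then the pairs $(a_j,b_j)$ are indistinguishable from pairs with independent uniform $b_j\in\mathbb R/\mathbb Z$.

The reduction in [19] applies to every modulus. It shows that Assumption 2 holds unless a polynomial-time quantum algorithm approximates the shortest vector length of every lattice within a polynomial factor.

## 3 Limits of motif classification in the HSBM

**Theorem 5.** *Fix $0<\delta<1/2$ and let $\Lambda=\lceil K^\delta\rceil$.*

1. *No test solves $\mathcal M_1(K,\Lambda)$ for all large $K$ with $m=\lfloor K^{1/2-\delta}\rfloor$.*
2. *Under Assumption 1, no polynomial-time test solves $\mathcal M_1(K,\Lambda)$ for all large $K$ with $m=K$.*
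3. *Under Assumption 2, no polynomial-time test solves $\mathcal M_2(K,\Lambda)$ for all large $K$ with $m=\lfloor K^{2-\delta}\rfloor$.*

*These statements hold even when all edge probabilities lie in $[1/4,3/4]$.*

**Remark 1.** Put $F$ and $F'$ in orthogonal subspaces of $\mathbb R^{2d}$ and mix them equally. The result is a two-level HSBM satisfying the affinity and subspace assumptions of [1]. With high probability its two subgraphs are its connected components, and Lemma 4 recovers their blocks when $\delta$ is small. An $m$-vertex sample of this HSBM can be simulated from $m$-vertex samples of $F$ and $F'$. Thus Theorem 5 applies to HSBMs in which both levels are recovered perfectly.

All three parts use one encoding. A *wire* $i=1,2,\dots$ has a prime modulus $p_i$ and its own coordinate space $E_i$. This space is $\mathbb R$ if $p_i=2$ and $\mathbb C\cong\mathbb R^2$ otherwise. A *configuration* $u$ either gives wire $i$ a value $u_i\in\mathbb Z_{p_i}$ or leaves it blank. Set $\phi_i(u)=e^{2\pi\mathrm i u_i/p_i}$, with $\phi_i(u)=0$ on blank wires. A *shift* is a map $u_i\mapsto\pm u_i+t_i$, with a separate sign and translation on each wire, that leaves blanks unchanged.

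A distribution $Q$ on configurations is *balanced* if $\mathbb E\phi=0$ and $\mathbb E\phi\phi^\top=\bigoplus_i\nu_iI_{E_i}$. This holds for any mixture of distributions, each having a fixed set of nonblank wires whose values are uniform and pairwise independent.

**Lemma 6.** *Let $D\ge\max(2,\log K)$. Suppose there are at most $D$ wires, each of modulus at most $D$. Let $Q,Q'$ be balanced with the same values $\nu_i\ge1/D$. Suppose each is supported on $K$ configurations, with probabilities in $[1/(DK),D/K]$. Let $F_Q$ be the law of*
$$\big(2^{-1/2},(r_i\phi_i(u))_i\big),\qquad u\sim Q,\qquad r_i^2=\frac{i}{4D^3\nu_i}.$$
*Then $F_Q$ and $F_{Q'}$ are $D^{O(1)}$-regular, with edge probabilities in $[1/4,3/4]$. Their eigenspaces are the first axis and the spaces $E_i$. They have the same motif if $Q'$ is a shift of $Q$, and in general*
$$\min_{\text{shifts }h}\mathrm{TV}(hQ,Q')\le D^{O(1)}\operatorname{dist}(F_Q,F_{Q'}).$$

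*Proof of Theorem 5(3).* Take an instance $(a_j,b_j)$ from Assumption 2, with $\ell$ to be chosen below. For large $N$, the primes dividing $q$ lie in $(N,2N]$.

*The circuit.* For each prime $p\mid q$, create $N$ input wires of modulus $p$. A *gate* takes distinct wires $i,i'$ and creates a new wire $i''$, subject to
$$u_{i''}=u_i+c\,u_{i'},\qquad c\not\equiv0\pmod p .$$
For each $j$, use $2N$ gates to compute the linear form $\langle a_j,\cdot\rangle \bmod p$ on a wire $o(j,p)$. To do so, start from input 1 and add two nonzero multiples of each of the inputs $N,N-1,\dots,1$. This is possible because every residue modulo an odd prime is a sum of two nonzero residues. Finally, add $\lfloor\log_2q\rfloor$ *marker* wires of modulus 2.

*The models.* Each gate defines a distribution on configurations. Its three wires are uniform on the $p^2$ solutions of its equation, the markers are independent and uniform, and all other wires are blank.

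Each $j$ defines a further distribution, called a *dial*. Choose $v\in\mathbb Z_q$ with probability
$$\frac1q\Big(1+\frac12\cos2\pi(v/q-b_j)\Big), \tag{3}$$
put $v\bmod p$ on $o(j,p)$ for every $p\mid q$, and leave all other wires blank.

Let $Q_b$ be the uniform mixture of these $J=2\ell N^3+N^2$ components. Different components have different sets of nonblank wires.

The wires of a gate are uniform and pairwise independent. So are those of a dial. Indeed, a nontrivial character depending on at most two dial wires has a nonzero frequency divisible by a third prime factor of $q$, whereas (3) has only the frequencies $0,\pm1$. Thus $Q_b$ is balanced, and the values $\nu_i\ge1/(2J)$ do not depend on $b$.

Each component has between $q$ and $4N^2q$ atoms. Hence, for large $N$, we have $q\le K\le qN^6$, and Lemma 6 applies with $D=N^4$. The reduction samples graphs from $F_{Q_0}$ and $F_{Q_b}$ and runs the supposed test. This takes time polynomial in $N$.

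*Uniform labels.* Suppose a shift $h$ satisfies $\mathrm{TV}(hQ_0,Q_b)<1/(8J)$. Shifts preserve the set of nonblank wires, so corresponding components are at distance less than $1/8$.

The image of a gate's solution plane is an affine plane in $\mathbb Z_p^3$. Distinct affine planes share at most a fraction $1/p$ of their points, so $h$ preserves every solution plane. The translation part of $h$ is the image of zero, and it therefore satisfies every gate equation. By the Chinese remainder theorem, there is $z\in\mathbb Z_q^N$ such that $h$ acts on dial $j$ by
$$v\mapsto\varepsilon_jv+\langle a_j,z\rangle,$$
where $\varepsilon_j$ is a unit modulo $q$.

The function $\cos2\pi(v/q-b_j)$ has mean $1/4$ under (3). Under the corresponding dial of $hQ_0$, its mean is zero if $\varepsilon_j\ne\pm1$, and otherwise it is
$$\tfrac14\cos2\pi\big(\langle a_j,z\rangle/q-b_j\big).$$
The two means differ by less than $1/4$, so this last cosine is positive for every $j$. For uniform labels, such a $z$ exists with probability at most $q^N2^{-N^2}=o(1)$.

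By Lemma 6, there is therefore an absolute constant $c_1$ such that, with probability $1-o(1)$, the models are $N^{c_1}$-regular and at distance at least $N^{-c_1}$. Choose $\ell$ with $\delta\ell\ge\max(c_1,15)$. Then $\Lambda\ge N^{c_1}$, and the test accepts with probability at most $1/3+o(1)$.

*Planted labels.* Let $b_j^0=\langle a_j,z\rangle/q$. Translate each circuit wire by its value on input $z$. This preserves every gate distribution and carries $Q_0$ to $Q_{b^0}$. Thus $F_{Q_0}$ and $F_{Q_{b^0}}$ have exactly the same motif. From (3),
$$\mathbb E\,\chi^2(Q_b\,\|\,Q_{b^0})\le\frac{2\pi^2}{J}\sum_j\mathbb Ee_j^2\le\frac{20N^2}{q^2}.$$
Also $m\le q^2N^{12-\delta\ell}\le q^2N^{-3}$. The expected Kullback–Leibler divergence between the laws of $m$ samples is therefore at most $20/N$. By Pinsker's inequality, the test accepts with probability at least $2/3-o(1)$. This contradicts Assumption 2. ∎

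*Proof of Theorem 5(2).* Take an instance from Assumption 1. Keep $J=2^L\in(N^\alpha/2,N^\alpha]$ equations and index them by $y\in\{\pm1\}^L$. Use $N$ variable wires and $L$ marker wires, all of modulus 2, and write their values as signs.

For $\beta\in[-1,1]^J$, define $Q_\beta$ as follows. Put a uniform $y$ on the markers. Choose $u\in\{\pm1\}^{S_y}$ with probability
$$2^{-\ell}\Big(1+\theta\beta_y\prod_{i\in S_y}u_i\Big),\qquad\theta=1/N, \tag{4}$$
and leave the remaining wires blank. Then $K=2^\ell J$. The distribution is balanced because $\ell\ge3$. With probability $1-o(1)$, each variable occurs in at least $J/N$ of the sets, and Lemma 6 applies with $D=2N$.

If $\beta_y=\prod_{i\in S_y}z_i$ for all $y$, then $Q_\beta$ is a shift of $Q_{\mathbf1}$.

Suppose instead that the $\beta_y$ are independent uniform signs, and fix a shift $h$. For each $y$, independently, the conditional laws of $hQ_{\mathbf1}$ and $Q_\beta$ given $y$ are at distance at least $\theta$ with probability at least $1/2$. Hoeffding's inequality and a union bound give
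$$\Pr\big[\min_h\mathrm{TV}(hQ_{\mathbf1},Q_\beta)<\theta/4\big]\le2^{N+L}e^{-J/8}=o(1).$$
If $\alpha$ is large enough in terms of $\delta$, then with probability $1-o(1)$ the pair $F_{Q_{\mathbf1}},F_{Q_\beta}$ is a valid alternative.

It remains to generate $m=K$ samples from the noisy labels. Draw their markers first. With probability $1-o(1)$, each value $y$ occurs $n_y\le\sqrt N$ times. Let $P_\pm$ be the law of $n_y$ independent draws from (4) with $\beta_y=\pm1$. For large $N$ we have $1/3\le P_+/P_-\le3$. Hence
$$R_\pm=\tfrac32P_\pm-\tfrac12P_\mp$$
are probability distributions, and they can be sampled by rejection from $P_\pm$. Draw the $n_y$ configurations from $R_{b_y}$. We have
$$\tfrac34R_\pm+\tfrac14R_\mp=P_\pm,\qquad R_++R_-=P_++P_- .$$
So, up to an error $o(1)$ in total variation, planted labels give samples from a shift of $Q_{\mathbf1}$, and uniform labels give samples from $Q_\beta$ with uniform $\beta$. Build a graph on these samples and compare it with a graph from $F_{Q_{\mathbf1}}$. A polynomial-time test would contradict Assumption 1. ∎

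*Proof of Theorem 5(1).* Use (4) with three variable wires, $S_y=\{1,2,3\}$, $\theta=1/2$ and $L\to\infty$. Lemma 6 applies with $D=L+3$. The distribution $Q_0$ is invariant under shifts, and it is at total variation distance $1/4$ from $Q_\beta$ for every sign vector $\beta$. Each pair $F_{Q_0},F_{Q_\beta}$ is thus a valid alternative for large $L$.

When $m=o(\sqrt K)$, no marker value repeats, with probability $1-o(1)$. On that event, samples from $Q_\beta$, averaged over uniform $\beta$, have the same law as samples from $Q_0$. ∎

**Remark 2.** The reductions generate the latent positions themselves. Theorem 5 therefore holds even if the test is told $F$ and the exact latent positions in the second graph. No improvement to the embedding step can evade it.

## 4 Attaining the thresholds

**Theorem 7.** *There is an absolute constant $C$ such that the following hold.*

1. *If $m\ge K^{1/2}\Lambda^C$, some test solves $\mathcal M_k(K,\Lambda)$ for every $k$.*
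2. *If $m\ge K\Lambda^C$, a polynomial-time test solves $\mathcal M_1(K,\Lambda)$.*
3. *If $m\ge K^2\Lambda^C$, a polynomial-time test solves $\mathcal M_2(K,\Lambda)$.*

By Theorem 5, and under its assumptions, none of these powers of $K$ can be lowered, whatever the value of $C$. Part 1 is proved in the Appendix. We turn to the two efficient tests.

Since $\log K\le\Lambda$, a large $C$ makes $\sqrt K\eta$ in part 2, and $K\eta$ in part 3, smaller than any prescribed fixed power of $1/\Lambda$. We use this without further comment.

Recover the blocks by Lemma 4. Let $\hat x_u$ be the embedded position of the first vertex in block $u$, and let $\hat\pi_u$ be the frequency of that block. Primes refer to the second graph. By Lemma 4 and Bernstein's inequality, with probability $1-O(1/m)$ every block appears and, in the coordinates of that lemma,
$$\|\hat x_u-x_u\|\le\eta,\qquad|K\hat\pi_u-K\pi_u|\le\sqrt K\eta. \tag{5}$$
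We work on this event for both graphs. The estimate $\widehat F=\sum_u\hat\pi_u\delta_{\hat x_u}$ is then within $1/(8\Lambda)$ of $F$ in $W_2$, and likewise for $\widehat F'$.

Each test searches for an orthogonal $U$, and accepts only if
$$W_2(U\widehat F,\widehat F')\le1/(2\Lambda). \tag{6}$$
This is checked by linear programming. The test rejects if any step fails or exceeds its time bound. No $U$ satisfies (6) under the alternative, so it suffices to analyze the null. For this we use the bound, valid for any bijection $g:V\to V'$,
$$W_2(U\widehat F,\widehat F')\le\Big(\sum_u\hat\pi_u\|U\hat x_u-\hat x'_{g(u)}\|^2\Big)^{1/2}+4\Big(\sum_u|\hat\pi_u-\hat\pi'_{g(u)}|\Big)^{1/2}. \tag{7}$$

Under the null, the two diagonalized second moment matrices agree. Their eigenspaces $E_i$ are spans of consecutive coordinates, which can be read off from the estimated eigenvalues. We have $F'=U^*F$ for some
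$$U^*\in\mathcal O:=\prod_iO(E_i).$$
Let $g^*:V\to V'$ be the induced bijection of blocks.

### 4.1 Simple eigenvalues

Here $\mathcal O$ is the group of diagonal sign matrices, which we identify with $\{\pm1\}^d$.

**Lemma 8.** *Given finite sets $Y,Y'\subset\mathbb R^d$ and $t>0$, one can compute in polynomial time a coset $\mathcal S$ in $\{\pm1\}^d$, possibly empty, with two properties.*

1. *It contains every $s$ for which $sY$ and $Y'$ are within Hausdorff distance $t$.*
2. *For all $s\in\mathcal S$ and $y\in Y$, the point $sy$ is within $10d^{3/2}t$ of $Y'$.*

*Proof of Theorem 7(2).* Apply Lemma 8 to the points $(\hat x_u,K\hat\pi_u)$ and $(\hat x'_v,K\hat\pi'_v)$ in $\mathbb R^{d+1}$, with $t=4\sqrt K\eta$. By (5), the coset contains $(U^*,1)$. Choose any member, and let $U$ consist of its first $d$ signs.

Put $t'=10(d+1)^{3/2}t$. Each $u$ has a partner $g(u)$ such that $\|U\hat x_u-\hat x'_{g(u)}\|\le t'$. Since weights are nonnegative, also $|K\hat\pi_u-K\hat\pi'_{g(u)}|\le t'$. Separation of the blocks makes $g$ injective, hence bijective. Now (7) gives (6). ∎

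### 4.2 Double eigenvalues

The test has two stages. The first uses the embedded points to confine $g^*$ to a coset that is small on each orbit.

**Proposition 9.** *Under the null in Theorem 7(3), given (5), one can compute from the embedded points in polynomial time a coset $g_0\Gamma$ containing $g^*$, such that $\Gamma$ induces at most $K^3$ permutations on each of its orbits.*

The second stage discards bijections that match the weights or edge probabilities badly. The survivors must still form a coset, so that constraints from different orbits can be combined. We achieve this with accurate estimates of selected linear statistics. In the next lemma, norms and inner products use counting measure.

**Lemma 10.** *Let $\mathcal L$ be an explicitly listed coset of bijections $\Omega\to\Omega'$, and put $r=\max(1,\lceil\log_2|\mathcal L|\rceil)$. Let $w,w'$ be real functions with $w'\circ g^*=w$ for some unknown $g^*\in\mathcal L$. Suppose we have*

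- *a function $\hat w'$ with $\|\hat w'-w'\|_\infty\le\epsilon$, and*
- *an oracle that returns $\langle w,\psi\rangle$ or $\langle w',\psi\rangle$ within $\epsilon/(10r)$ whenever $\|\psi\|_\infty\le1$.*

*In time polynomial in $|\mathcal L|$ and $|\Omega|$, one can find a subcoset that contains $g^*$ and all of whose members satisfy*
$$\|w'\circ g-w\|_2\le6\epsilon|\Omega|^{1/2}.$$
*All queries come from a family of size at most $3r|\mathcal L|^{r+1}$ that depends only on $\mathcal L$ and $\hat w'$.*

**Algorithm 1: Comparing motifs with double eigenvalues**

- *Step 1.* Cluster each graph. Compute $\hat x_u$ and $\hat\pi_u$ from the subgraph on the first half of its vertices.
- *Step 2.* Compute $g_0\Gamma$ by Proposition 9.
- *Step 3.* Apply Lemma 10 to each orbit $\Omega=O$ of $\Gamma$, with $w=K\pi$, and to each product of two orbits $\Omega=O_1\times O_2$, with $w=B$. Take $\mathcal L$ to be induced by $g_0\Gamma$. Answer the queries from the second halves of the graphs.
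- *Step 4.* Find $g\in g_0\Gamma$ whose action on each $\Omega$ lies in the returned subcoset.
- *Step 5.* Find the orthogonal $U$ minimizing $\sum_u\|U\hat x_u-\hat x'_{g(u)}\|^2$, and check (6).

*Proof of Theorem 7(3).* Take $\epsilon=c_0\Lambda^{-3}$, where $c_0$ is a small absolute constant. For $\hat w'$ use $K\hat\pi'_v$ or $\langle\hat x'_u,\hat x'_v\rangle$; these are accurate enough by (5). Each list has $|\mathcal L|\le K^6$. Hence there are $\exp(O(\Lambda^2))$ possible queries in total, all determined by the first halves of the graphs.

Since the clustering is perfect with high probability, we may analyze the second halves with their true labels. These halves are independent of the query family. With high probability, each of their blocks has at least $m/(4\Lambda K)$ vertices. Answer a query by substituting empirical block frequencies or empirical edge densities. By Hoeffding's inequality, except with probability $2e^{-\lambda}$, the error in a fixed query is
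$$O\Big(K\sqrt{\lambda/m}\Big)\ \text{ for } w=K\pi,\qquad O\Big(\Lambda K^2\sqrt\lambda/m\Big)\ \text{ for } w=B .$$
Take $\lambda$ to be a large multiple of $\Lambda^2$. Because $m\ge K^2\Lambda^C$, all possible queries are answered accurately enough with probability at least $0.99$.

In Step 4, impose the at most $K+K^2$ constraints one at a time. Each replaces the current group by a subgroup of index at most $K^6$ with an efficient membership test. Generators and coset representatives for such a subgroup can be computed in polynomial time [7]. The current coset is never empty, since it contains $g^*$.

Summing the guarantees of Lemma 10, the final $g$ satisfies
$$\sum_u|\pi_u-\pi'_{g(u)}|\le6\epsilon,\qquad\sum_{u,v}\big(B_{uv}-B'_{g(u)g(v)}\big)^2\le36\epsilon^2K^2 .$$
By regularity, the matrix with rows $x_u$ has $\sigma_d^2\ge K/\Lambda^2$. So (2) and (5) show that the root mean square residual in Step 5 is at most $9\Lambda\epsilon+2\eta$. Since $\hat\pi_u\le2\Lambda/K$, inequality (7) gives (6). ∎

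## 5 Conclusion

In regular blockmodels, community detection is insensitive to eigenvalue multiplicity, and so is the statistical threshold for comparing motifs. Under Assumptions 1 and 2, the computational threshold moves from $K$ to $K^2$ vertices when the multiplicity moves from one to two. This is compatible with the consistency results of [1], where the model is fixed. It limits any efficient extension of those results to motifs of growing complexity.

The lower bound $K^2$ also applies to every higher multiplicity, and we do not know whether it remains sharp there. It is also open whether the lower bounds hold when the separation between motifs is a constant, rather than $K^{-\delta}$ for arbitrarily small $\delta$.

## References

[1] V. Lyzinski, M. Tang, A. Athreya, Y. Park and C. E. Priebe. Community detection and classification in hierarchical stochastic blockmodels. arXiv:1503.02115.

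[2] M. Tang, A. Athreya, D. L. Sussman, V. Lyzinski and C. E. Priebe. A nonparametric two-sample hypothesis testing problem for random dot product graphs. arXiv:1409.2344.

[3] J. Agterberg, M. Tang and C. Priebe. Nonparametric two-sample hypothesis testing for low-rank random graphs of differing sizes. arXiv:2012.09828.

[4] C. K. Nguen, O. H. Madrid Padilla and A. A. Amini. Network two-sample test for block models. arXiv:2406.06014.

[5] F. T. Leighton and G. L. Miller. Certificates for graphs with distinct eigenvalues. Manuscript, 1979.

[6] L. Babai, D. Yu. Grigoryev and D. M. Mount. Isomorphism of graphs with bounded eigenvalue multiplicity. *STOC*, 1982.

[7] M. Furst, J. Hopcroft and E. Luks. Polynomial-time algorithms for permutation groups. *FOCS*, 1980.

[8] R. O'Donnell, J. Wright, C. Wu and Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. *SODA*, 2014.

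[9] P. Bürgisser, M. L. Doğan, V. Makam, M. Walter and A. Wigderson. Complexity of robust orbit problems for torus actions and the abc-conjecture. arXiv:2405.15368.

[10] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White. Testing closeness of discrete distributions. arXiv:1009.5397.

[11] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54, 2008.

[12] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[13] M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

[14] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.

[15] U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.

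[16] M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

[17] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[18] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56, 2009.

[19] C. Peikert, O. Regev and N. Stephens-Davidowitz. Pseudorandomness of Ring-LWE for any ring and modulus. *STOC*, 2017.

## Appendix

### Proof of Lemma 4

Write $\lesssim$ for inequality up to a factor $\Lambda^{O(1)}$, and put $\zeta=\sqrt{(\log m)/m}$. Choose coordinates in which $\Delta$ is diagonal with nonincreasing entries. Let $X$ have rows $X_i$, and let $P=XX^\top$.

Apply Hoeffding's inequality and the standard norm bound for symmetric matrices with independent bounded entries. With probability $1-O(1/m)$,
$$\|A-P\|=O(\sqrt m),\qquad\|X^\top X/m-\Delta\|\lesssim\zeta,\qquad\max_i\|((A-P)X)_i\|\lesssim m\zeta .$$
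For large $c$, the hypothesis $\eta\le1$ gives $\lambda_d(P)\ge m/(2\Lambda)$. By Weyl's inequality, the $d$ eigenvalues of $A$ of largest magnitude are positive, and $\|\widehat X\widehat X^\top-P\|=O(\sqrt m)$. This difference has rank at most $2d$. So by (2), there is an orthogonal $W_0$ such that $Y=XW_0$ satisfies $\|\widehat X-Y\|_F\lesssim1$.

Now compare the identities
$$\widehat X=A\widehat X(\widehat X^\top\widehat X)^{-1},\qquad Y=PY(Y^\top Y)^{-1}.$$
The rows of $PY$ have norm at most $m$. The rows of
$$A\widehat X-PY=A(\widehat X-Y)+(A-P)Y$$
have norm $\lesssim m\zeta$. Also $\|\widehat X^\top\widehat X-Y^\top Y\|\lesssim\sqrt m$. The two inverses therefore have norm $\lesssim1/m$ and differ by $\lesssim m^{-3/2}$. It follows that $\max_i\|\widehat X_i-Y_i\|\lesssim\zeta$.

Finally, the ordered diagonal matrix $\widehat X^\top\widehat X/m$ is at distance $\lesssim\zeta$ from $W_0^\top\Delta W_0$. By Weyl's inequality, it is also at distance $\lesssim\zeta$ from $\Delta$. By (1), we may replace $W_0^\top$ by an orthogonal $W$ commuting with $\Delta$, at a cost $\lesssim\zeta$. ∎

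### Proof of Lemma 6

We have $\sum_ir_i^2\le1/4$, which gives the range of the edge probabilities. The second moment matrix has eigenvalue $1/2$ on the first axis and $i/(4D^3)$ on $E_i$. Distinct configurations give points at distance at least $\min_ir_i/D\ge D^{-O(1)}$. This proves regularity. Shifts act as orthogonal maps, so they preserve the motif.

Let $U$ attain $\epsilon=\operatorname{dist}(F_Q,F_{Q'})$. We may assume that $\epsilon$ is below a suitable fixed power of $1/D$, as the last claim is otherwise trivial. The models share the matrix $\Delta$, and an optimal coupling gives $\|U\Delta U^\top-\Delta\|_F\le2\epsilon$. By (1), we may take $U$ to be block diagonal, with $W_2(UF_Q,F_{Q'})\le D^{O(1)}\epsilon$. It must then fix the first axis.

Wire $i$ is nonblank with probability at least $1/D$. Hence the block $U_i$ sends some vertex of the polygon $r_ie^{2\pi\mathrm i\mathbb Z/p_i}$ to within $D^{O(1)}\epsilon$ of either a vertex or the origin. The origin is too far away. Two orthogonal maps of the plane with equal determinant differ by the same amount on every unit vector. So $U_i$ is within $D^{O(1)}\epsilon$ of a symmetry of the polygon.

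These symmetries form a shift $h$ with $W_2(F_{hQ},F_{Q'})\le D^{O(1)}\epsilon$. Separation of the configurations converts this to the stated bound in total variation. ∎

### Proof of Theorem 7(1)

Let $\kappa(x,y)=(1-4\Lambda\|x-y\|)_+$. For independent $X_1,X_2\sim F$ and $X_1',X_2'\sim F'$, put
$$M(U)=\mathbb E\kappa(X_1,X_2)-2\,\mathbb E\kappa(UX_1,X_1')+\mathbb E\kappa(X_1',X_2').$$
The pairs $(u,v)$ with $\kappa(Ux_u,x_v')>0$ form a partial matching, and
$$M(U)=\sum_{u\text{ unmatched}}\pi_u^2+\sum_{v\text{ unmatched}}\pi_v'^2+\sum_{(u,v)\text{ matched}}\Big[(\pi_u-\pi_v')^2+8\Lambda\pi_u\pi_v'\|Ux_u-x_v'\|\Big].$$
Transport as much mass as possible along this matching. By Cauchy–Schwarz, the mass left over is at most $\sqrt{KM(U)}$. Hence
$$W_2(UF,F')^2\le KM(U)+4\sqrt{KM(U)}.$$
Under the alternative, it follows that $M(U)\ge\mu:=1/(25K\Lambda^4)$ for every $U$. Under the null, $M$ vanishes at some $U^*$.

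Take $T$ disjoint batches of $b$ vertices from each graph. For each batch, form the usual two-sample U-statistic for $M(U)$ from the embedded points. Accept if, for some $U$, the median over batches is at most $\mu/2$.

To analyze this test, first fix $U$ and use the true positions. Each of the three kernel terms has second moment at most $\Lambda/K$. Its conditional mean given either argument is also at most $\Lambda/K$. A batch statistic therefore has variance
$$O\big(\Lambda/(Kb^2)+\Lambda^2/(K^2b)\big).$$
For a suitable $b=\lceil\sqrt K\Lambda^{O(1)}\rceil$, it is within $\mu/8$ of $M(U)$ with probability at least $0.95$.

In each of the three terms, consider the fraction of pairs at distance at most $1/(3\Lambda)$. By Markov's inequality, these fractions sum to at most $60\Lambda/K$ with probability at least $0.95$. On that event, moving every point by at most $2\xi$ changes the statistic by $O(\Lambda^2\xi/K)$, provided $\xi\le1/(48\Lambda)$. Take $\xi$ to be a small multiple of $\Lambda^{-6}$, so that the change is at most $\mu/8$.

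Fix a $\xi$-net of the orthogonal group of size $\exp(O(d^2\log\Lambda))$, and include $U^*$ in it under the null. Take $T$ to be a large multiple of $\Lambda^3$. By Hoeffding's inequality, with probability at least $0.9$, both events above hold in most batches at every net point.

By Lemma 4 we may assume $\eta\le\xi$. Every relative rotation of the embedded samples is then, up to a common rotation, a perturbation by at most $2\xi$ of the true samples at some net point. Thus the smallest median is at least $3\mu/4$ under the alternative and at most $\mu/4$ under the null. ∎

### Proof of Lemma 8

Write $|y|$ for the vector of absolute values of the coordinates of $y$, and put $\rho=(d+1)t$. Fix $y\in Y$ and let $I=\{i:|y_i|>2\rho\}$. Let $Z\subseteq Y$ and $Z'\subseteq Y'$ consist of the points $z$ with $\||z|-|y|\|_\infty\le\rho$.

For $\sigma\in\{\pm1\}^I$, call $w$ a *$\sigma$-partner* of $z$ if
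$$\||w|-|z|\|_\infty\le t\quad\text{and}\quad\operatorname{sign}w_I=\sigma\operatorname{sign}z_I .$$
Call $\sigma$ *admissible* if each point of $Z$ has a $\sigma$-partner in $Y'$, and each point of $Z'$ has one in $Y$. Since $y\in Z$, there are at most $|Y'|$ admissible patterns, and they can be listed. Let $\mathcal S_y$ be their affine span over $\mathbb F_2$.

Let $\mathcal S$ consist of those $s$ with $s_I\in\mathcal S_y$ for every $y\in Y$, where $I$ depends on $y$. Gaussian elimination computes this coset. If $sY$ and $Y'$ are within Hausdorff distance $t$, then each $s_I$ is admissible. This proves the first property.

For the second, let $s\in\mathcal S$ and fix $y$. The pattern $s_I$ is a product of an odd number, at most $d+1$, of admissible patterns. Start at $y$ and pass successively to partners for these patterns. Each step changes the absolute coordinates by at most $t$, so the walk alternates between $Z$ and $Z'$. It ends at a point $w\in Z'$ with $\operatorname{sign}w_I=\operatorname{sign}(sy)_I$. The coordinates of $sy-w$ have size at most $\rho$ on $I$ and at most $5\rho$ elsewhere. Hence $\|sy-w\|\le10d^{3/2}t$. ∎

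### Proof of Proposition 9

*Reduction to one component.* The *profile* of an embedded block is the vector of norms of its projections onto the $E_i$. Join two elements of $V\sqcup V'$ if their profiles differ by at most $2\eta$ in each coordinate. Every connected component $V_0\sqcup V_0'$ satisfies $g^*(V_0)=V_0'$, and its profiles vary by at most $4K\eta$. It suffices to treat one component with $|V_0|\ge2$, and then take the direct product over components.

Put $\tau=\Lambda^{-2}/8$. Delete each eigenspace in which some point of the component has norm less than $\tau$. All its points have norm at most $2\tau$ in such an eigenspace. Call the truncated points $y_u$ and $y'_v$. On either side, distinct points are at distance at least
$$\Lambda^{-1}-2\eta-4\tau\sqrt d\ge1/(2\Lambda).$$
Each remaining projection $y_{u,i}$ has norm at least $\tau$, and $\|y_u\|\le2$. The same holds for the $y'_v$.

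Say that $U\in\mathcal O$ *witnesses* a bijection $g$ with error $t$ if it sends each point to within $t$ of that point's image under $g$. Errors add under composition. The matrix $U^*$ witnesses $g^*$ with error $2\eta$.

*Generators.* Fix $u_0\in V_0$. For each $v\in V_0'$, rotate the coordinates in each plane, separately on the two sides, so that $y_{u_0,i}$ and $y'_{v,i}$ lie on the positive first axis. Apply Lemma 8 with $t=6\eta/\tau$ to obtain a coset $\mathcal S_v$. Put $t_0=10d^{3/2}t$.

By separation, each $s\in\mathcal S_v$ witnesses a unique bijection $g_s:V_0\to V_0'$ with error $t_0$. Separation also gives
$$g_{s_1s_2s_3}=g_{s_1}g_{s_2}^{-1}g_{s_3}. \tag{8}$$
When $v=g^*(u_0)$, the matrix $U^*$ is within $2\eta/\tau$ of a diagonal sign matrix $s$ in the rotated coordinates. Then $s\in\mathcal S_v$, and $g_s$ is the restriction of $g^*$.

List the maps $g_s$ for $s$ in an affine basis of each nonempty $\mathcal S_v$. Choose one of them, $g_0$, and let $\Gamma$ be generated by the maps $g_0^{-1}g_s$. By (8), the coset $g_0\Gamma$ contains the restriction of $g^*$. This completes the computation. It remains to bound $\Gamma$.

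*Every element has an accurate witness.* Fix a witness with error $2t_0$ for each generator. A word of length $L$ in the generators and their inverses then has a witness with error $2Lt_0$. Record the determinants of the blocks of that witness in a sign vector $\varepsilon$. Let $\widetilde\Gamma$ be the group of pairs (permutation, sign vector) obtained from words. It acts on pairs (point of $V_0$, sign vector).

Fix $u\in V_0$. Schreier's lemma says that if every point in an orbit is reached from a base point by a word of length at most $R$, then the stabilizer of the base point is generated by words of length at most $2R+1$. So the stabilizer $H\le\widetilde\Gamma$ of $u$ is generated by words of length less than $2K$. Every sign vector occurring in $H$ is a product of the sign vectors of at most $d$ of these words. Therefore each point in the orbit of $(u,\mathbf1)$ is reached by a word of length at most $K+2Kd\le3Kd$.

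A second application of Schreier's lemma shows that the stabilizer of $(u,\mathbf1)$ is generated by words of length at most $7Kd$. Put
$$\theta=14Kdt_0\le K\eta\Lambda^{O(1)}.$$
The witness $U$ of such a word has determinant $1$ in every block and moves $y_u$ by at most $\theta$. Since the blocks have dimension at most two, $\|U-I\|\le\theta/\tau$. The word thus moves each point by at most $\theta+2\theta/\tau<1/(2\Lambda)$, so it is the identity.

Hence $(u,\mathbf1)$ has trivial stabilizer, and every element of $\widetilde\Gamma$ is represented by a word of length at most $3Kd$. In particular, every element has a witness with error at most $\theta$ and with the recorded determinants.

*The order on an orbit.* Let $O$ be the orbit of $u$, and put $\beta=2\theta/\tau$. Let $a_i(v,v')\in[0,\pi/2]$ be the angle between the lines spanned by $y_{v,i}$ and $y_{v',i}$. Each element of $\widetilde\Gamma$ changes this angle by at most $2\beta$. Call $i$ *active* if $a_i(u,v)>4\beta$ for some $v\in O$, and put
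$$N_i=\{v\in O:a_i(u,v)\le\beta\}.$$
We make three observations.

(a) If $i$ is active, then $|N_i|\le|O|/2$. Indeed, an element taking $u$ to a point at angle more than $4\beta$ maps $N_i$ to a set disjoint from $N_i$.

(b) If $i$ is active, $h\in H$ fixes $v\in O$, and $\varepsilon_i(h)=-1$, then $v\in N_i$. Indeed, the witness of $h$ is a reflection in $E_i$, and both $y_{u,i}$ and $y_{v,i}$ lie within $\theta/2$ of its axis.

(c) If $h\in H$ has $\varepsilon_i(h)=1$ for every active $i$, then $h$ fixes $O$ pointwise. To see this, take $v\in O$. In an active plane, the witness is within $\theta/\tau$ of the identity. In any other eigenspace, $y_{v,i}$ is within $8\beta$ of a multiple $cy_{u,i}$ with $|c|\le2/\tau$, so the witness moves it by at most $17\beta$. Thus $\|y_{h(v)}-y_v\|\le\theta+17\beta\sqrt d<1/(2\Lambda)$.

Restrict the sign vectors of $H$ to the active indices, and let the resulting group have order $2^r$. Choose $r$ active indices on which every sign pattern occurs. By (a) and averaging, some $v\in O$ lies outside $N_i$ for at least $r/2$ of them. By (b), any element of $H$ fixing $v$ has sign $+1$ at all those indices. Consequently
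$$K\ge|Hv|\ge2^{r/2}.$$
By (c), the group $H$ induces at most $2^r\le K^2$ permutations on $O$. So $\Gamma$ induces at most $K^3$. ∎

### Proof of Lemma 10

Put $n=|\Omega|$. We maintain a set $\mathcal A\subseteq\mathcal L$ containing $g^*$, starting with $\mathcal A=\mathcal L$.

Choose $g_0,\dots,g_r\in\mathcal A$, with repetition allowed, so that the maps $s_j=g_0^{-1}g_j$ generate $G=\langle g_0^{-1}\mathcal A\rangle$. This is possible because each useful new generator at least doubles the group. Let $\Pi$ be the orthogonal projection onto functions that sum to zero on each $G$-orbit. Put
$$f=w'\circ g_0,\qquad h=\Pi(\hat w'\circ g_0).$$

If $\|h\|_2\le2\epsilon\sqrt n$, then $\|\Pi f\|_2\le3\epsilon\sqrt n$. Any two $G$-translates of $f$ then differ by at most $6\epsilon\sqrt n$. One of them is $w$, so we may return $g_0G$.

Otherwise,
$$\langle f,h\rangle\ge\|h\|_2^2-\epsilon\sqrt n\,\|h\|_2\ge\epsilon\sqrt n\,\|h\|_2\ge\epsilon\|h\|_1 .$$
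Choose a spanning forest of the graph on $\Omega$ with edges $\{\omega,s_j\omega\}$. Since $h$ sums to zero on each component, it is a linear combination of the vectors $\delta_{s_j\omega}-\delta_\omega$ along the forest. Each coefficient has size at most $\|h\|_1$. Dividing the coefficients by $\|h\|_1$ gives computable functions $\psi_j:\Omega\to[-1,1]$ such that
$$\sum_{j=1}^r\langle w'\circ g_j-w'\circ g_0,\psi_j\rangle=\frac{\langle f,h\rangle}{\|h\|_1}\ge\epsilon .$$
Hence, for some $j$ and some $g\in\{g_0,g_j\}$,
$$|\langle w'\circ g-w,\psi_j\rangle|\ge\epsilon/(2r).$$

Query $w$ at $\psi_j$ and $w'$ at $\psi_j\circ g^{-1}$, for each $j$ and each $g\in\{g_0,g_j\}$. This estimates all these inner products within $\epsilon/(5r)$. Delete from $\mathcal A$ a map $g$ whose estimate exceeds $\epsilon/(4r)$ in absolute value. Such a map exists. It is not $g^*$, for which the true inner products vanish.

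The procedure therefore stops within $|\mathcal L|$ rounds. Each round makes at most $3r$ queries, and these are determined by $\hat w'$ and the tuple $(g_0,\dots,g_r)$. This gives the stated bound on the query family. ∎
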